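# A short convergence proof for long range search in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract:** The line search of Okabayashi and Geyer maximizes an exponential family log likelihood without ever evaluating it. Their main theorem says that on a finite sample space, with exact gradients and an angle condition on the search directions, their curvature condition can always be met and drives the gradient to zero. We prove this theorem by integrating the derivative of the squared slope along each step. The proof needs no auxiliary point, no estimate of the step size, and no limiting conditional model. The same computation gives convergence to the maximum likelihood estimator (MLE), when it exists, in any regular minimal exponential family.

**Keywords and phrases:** Exponential families, line search, curvature condition, Zoutendijk's condition.

## 1. Introduction

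In exponential family models for dependent data, such as Ising and random graph models, the gradient of the log likelihood $\ell$ is often more accessible than $\ell$ itself. Okabayashi and Geyer [7] designed a search for this situation. Its update is

$$\eta_{k+1}=\eta_k+\alpha_kp_k, \tag{1}$$

where the direction $p_k\neq0$ makes an angle $\theta_k$ with $\nabla\ell(\eta_k)$ that satisfies

$$\cos\theta_k\ge\delta, \tag{2}$$

and the step size $\alpha_k$ satisfies the *curvature condition*

$$0\le\nabla\ell(\eta_k+\alpha_kp_k)^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k. \tag{3}$$

The constants $\delta>0$ and $0<c<1$ are fixed, and the search stops if it reaches a zero of the gradient. The main theorem of [7] asserts that, on a finite sample space, such steps exist and $\nabla\ell(\eta_k)\to0$, whether or not there is an MLE. This article gives a simpler proof of that theorem.

### 1.1. Convergence arguments for line searches

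Since $\ell$ is bounded above, it is enough to show that a step taken from a point with a large gradient produces a large gain in $\ell$. This reduction goes back to Zoutendijk and to Wolfe [11], and we keep it. The work lies in bounding the gain, for which we know two established approaches.

The first bounds the step size from below and then converts length into gain. This is the textbook proof [5, Theorem 3.2], and it is the one recently formalized in [12]. Condition (3) supplies no sufficient increase inequality for the conversion, so the proof in [7] introduces an auxiliary step at which the right-hand inequality of (3) is an equality. It bounds the length of that step by Lipschitz continuity of the gradient, bounds its gain by concavity, and compares it with the step actually taken. The argument can be shortened by using an explicit auxiliary step and Taylor's theorem, but those three stages remain. Comparisons of this kind are classical for the step rules of Curry and Altman [8, Section 14.2].

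The second approach shows that the gain controls $\|\nabla\ell(\eta_{k+1})-\nabla\ell(\eta_k)\|$, and then compares this difference with $\|\nabla\ell(\eta_k)\|$. One tool is the cocoercivity inequality for smooth convex functions [4, Theorem 2.1.5], a version of which is applied to exact line search in [3]. Another is a divergence between successive iterates, as in the analysis of iterated information projections [2] and of dual coordinate ascent with inexact line search [9]. Adapted to (3), these arguments are brief, but they rest on a further result, such as cocoercivity or Pinsker's inequality, which needs its own proof.

### 1.2. Proof overview

We bound the gain directly. Let $\phi(t)=\ell(\eta_k+tp_k)$ with $\|p_k\|=1$. Then $-\phi''$ is a variance, which on a finite sample space is at most a constant $K$. Condition (3) keeps $\phi'$ nonnegative throughout the step, so

$$\phi'(0)^2-\phi'(\alpha_k)^2=2\int_0^{\alpha_k}(-\phi'')\,\phi'\,dt\le2K\,[\phi(\alpha_k)-\phi(0)].$$

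By (3) again, the left side is at least $(1-c^2)\phi'(0)^2$. This one line replaces the three stages of the first approach and the additional inequality of the second.

The device is the energy integral of elementary mechanics: a vehicle with bounded deceleration cannot lose a fixed fraction of its speed without covering a distance proportional to the square of that speed. Here the slope plays the part of speed and the log likelihood that of distance. Statisticians will recognize the same calculation in Wedderburn's expression of a log likelihood as the integral of residual over variance [10]. Our contribution is its application to (3). We know of no earlier proof of the theorem along these lines, although so elementary a computation may have been noticed elsewhere.

## 2. Background exponential family theory

Let $\mu$ be a measure on a sample space $\mathcal Y$, let $g:\mathcal Y\to\mathbb R^d$ be the natural statistic, and let $y$ be the observed data. The log likelihood is

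$$\ell(\eta)=g(y)^T\eta-\log\int e^{g(x)^T\eta}\,d\mu(x). \tag{4}$$

It is finite on a convex set $\Xi$, the natural parameter space, and equals $-\infty$ elsewhere. The family indexed by $\Xi$ is *regular* when $\Xi$ is open, and *minimal* when no hyperplane contains $g(Y)$ almost surely.

In a regular family $\ell$ is infinitely differentiable on $\Xi$, with

$$\nabla\ell(\eta)=g(y)-\mathrm E_\eta\,g(Y),\qquad \nabla^2\ell(\eta)=-\operatorname{Var}_\eta g(Y); \tag{5}$$

see [1, Chapters 1 and 2]. We use no other exponential family theory.

When $\mathcal Y$ is finite, $\Xi=\mathbb R^d$ and (5) comes from differentiating a finite sum. The observation is then a possible outcome, so $\mu(\{y\})>0$, and

$$\mu(\{y\})\,e^{\ell(\eta)}=\mathrm P_\eta(Y=y)\le1. \tag{6}$$

Hence $\ell$ is bounded above. (This remains true if $g(y)$ is only a convex combination of possible values of $g(Y)$, since $\ell$ is then the same combination of their log likelihoods.) In [7], boundedness is obtained from the limiting conditional model.

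## 3. Convergence of long range search

The two theorems below correspond to Theorems 3.1 and 3.2 of [7]. Both assume exact gradients and fixed constants $\delta>0$ and $0<c<1$. Appendix A contains the proofs.

**Theorem 3.1** (Okabayashi and Geyer). *Let $\ell$ be the log likelihood of a regular exponential family on a finite sample space. If $\nabla\ell(\eta_k)\ne0$ and $p_k$ satisfies* (2), *then some $\alpha_k>0$ satisfies* (3). *From any starting point, every search obeying* (1)–(3) *either stops at a zero of $\nabla\ell$ or satisfies*

$$\lim_{k\to\infty}\|\nabla\ell(\eta_k)\|=0.$$

Neither minimality nor existence of the MLE is assumed here. When both hold, the iterates themselves converge.

**Theorem 3.2.** *Let $\ell$ be the log likelihood of a regular minimal exponential family on any sample space, and suppose that the MLE $\hat\eta$ exists. Start from any $\eta_0\in\Xi$. At each iterate with $\nabla\ell(\eta_k)\neq0$, and for each $p_k$ satisfying* (2), *some $\alpha_k>0$ gives $\eta_{k+1}\in\Xi$ and satisfies* (3). *Every search in $\Xi$ obeying* (1)–(3) *either stops at $\hat\eta$ or converges to $\hat\eta$.*

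The proof of the second theorem in [7] invokes the first, and so uses a finite sample space. Okabayashi and Geyer report, however, that the technical report [6] treats strictly concave functions with bounded level sets. We have not seen that report, and we claim no novelty for the generality of Theorem 3.2.

## 4. Refinements of the theorems

In the setting of either theorem, the eigenvalues of $\operatorname{Var}_\eta g(Y)$ are bounded on the level set $\{\eta:\ell(\eta)\ge\ell(\eta_0)\}$, and no step leaves this set. For any such bound $K>0$, the proofs give

$$\ell(\eta_{k+1})-\ell(\eta_k)\ge\frac{1-c^2}{2K}\,\|\nabla\ell(\eta_k)\|^2\cos^2\theta_k. \tag{7}$$

### 4.1. Search directions

The derivation of (7) requires only $\cos\theta_k>0$. Summing over $k$ therefore gives Zoutendijk's condition for arbitrary ascent directions:

$$\sum_k\|\nabla\ell(\eta_k)\|^2\cos^2\theta_k\le B,\qquad B=\frac{2K\,[\sup\ell-\ell(\eta_0)]}{1-c^2}.$$

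Under (2), the search reaches $\|\nabla\ell(\eta_k)\|\le\epsilon$ after at most $B/(\delta\epsilon)^2$ updates. This count does not include the gradient evaluations spent in finding each step size.

### 4.2. Step size

The proof in [7] yields (7) with the coefficient $c(1-c)/L$, where $L$ is a Lipschitz constant for the gradient. That coefficient vanishes as $c\to0$, although a smaller $c$ means a more accurate line search. The coefficient in (7) grows as $c$ decreases. With $K=L$ and the value $c=0.2$ suggested in [7], it is three times as large. The Taylor argument mentioned in Section 1.1 can also deliver this coefficient, so the advantage of the present derivation is its brevity.

## 5. Examples

### 5.1. Example: Normal location

Let $Y$ be normal with mean $\eta$ and identity variance matrix, so that $K=1$. Along a unit ascent direction with initial slope $s$, we have $\phi'(t)=s-t$. The shortest step allowed by (3) is $(1-c)s$, and it gains exactly $(1-c^2)s^2/2$. Thus the coefficient in (7) cannot be improved in the setting of Theorem 3.2.

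### 5.2. Example: One Bernoulli trial

After a single success, $\ell(\eta)=\eta-\log(1+e^\eta)$ and $\ell'(\eta)=1/(1+e^\eta)$. There is no MLE, and no maximizer along the search line. Steps satisfying (3) still exist, and they send $\eta_k$ to infinity and $\ell'(\eta_k)$ to zero. Our proof never refers to a maximizer along the line, so this behavior needs no separate case.

## 6. Discussion

Each half of the curvature condition has one role in bounding the gain. The left inequality makes the slope nonnegative, which allows the variance to be replaced by its upper bound inside the integral. The right inequality makes each step use up a fixed fraction of the squared slope. Finiteness of the sample space serves only to make $\ell$ finite everywhere, bound it above, and bound the variance.

Like the theorems of [7], ours concern exact gradients. They do not address convergence when the gradient is estimated by Markov chain Monte Carlo.

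## Appendix A: Proofs

*Proof of Theorem 3.1.* Rescaling $p_k$, and $\alpha_k$ inversely, we may assume $\|p_k\|=1$. Put $\phi(t)=\ell(\eta_k+tp_k)$. Then $\phi'(0)=\|\nabla\ell(\eta_k)\|\cos\theta_k>0$, and (3) reads $0\le\phi'(\alpha_k)\le c\,\phi'(0)$. By (5), $-\phi''(t)$ is a variance of $g(Y)^Tp_k$, so it lies between $0$ and $K=\max_{x\in\mathcal Y}\|g(x)\|^2$.

By (6), $\phi$ is bounded above, so $\phi'$ cannot stay above the positive number $c\,\phi'(0)$ on all of $[0,\infty)$. By continuity it equals that number at some positive point, which is a step satisfying (3).

Now let $\alpha_k$ be any step satisfying (3). Since $\phi'$ is nonincreasing, $\alpha_k>0$ and $\phi'\ge0$ on $[0,\alpha_k]$. Therefore

$$
\begin{aligned}
(1-c^2)\,\|\nabla\ell(\eta_k)\|^2\cos^2\theta_k
&\le\phi'(0)^2-\phi'(\alpha_k)^2\\
&=2\int_0^{\alpha_k}\bigl(-\phi''(t)\bigr)\,\phi'(t)\,dt\\
&\le2K\,[\ell(\eta_{k+1})-\ell(\eta_k)].
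\end{aligned}
\tag{8}
$$

If the search does not stop, the sequence $\ell(\eta_k)$ is nondecreasing and bounded above, so the right side tends to zero. Since $c<1$ and $\cos\theta_k\ge\delta$, so does $\|\nabla\ell(\eta_k)\|$. □

For the second theorem, a standard compactness argument supplies the bounds that finiteness of $\mathcal Y$ supplied above. It also takes the place of the global inversion of the mean value map in [7].

*Proof of Theorem 3.2.* By minimality and (5), $\ell$ is strictly concave on $\Xi$. Thus $\hat\eta$ is its only maximizer and the only zero of its gradient.

We first check that $S=\{\eta\in\mathbb R^d:\ell(\eta)\ge\ell(\eta_0)\}$ is a compact subset of $\Xi$. It is closed because Fatou's lemma, applied in (4), makes $\ell$ upper semicontinuous on $\mathbb R^d$. To see that it is bounded, take a closed ball in $\Xi$ with center $\hat\eta$ and radius $r>0$. On its boundary, $\ell\le\ell(\hat\eta)-m$ for some $m>0$. Concavity then gives $\ell(\eta)\le\ell(\hat\eta)-m\|\eta-\hat\eta\|/r$ outside the ball. So $S$ is compact, and by continuity the eigenvalues of $-\nabla^2\ell$ have an upper bound $K$ on $S$.

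Suppose that $\eta_k\in S$ and $\nabla\ell(\eta_k)\ne0$, and define $\phi$ as before. Since $S$ is compact and $\Xi$ is open, the ray from $\eta_k$ in direction $p_k$ contains a point of $\Xi\setminus S$, where $\phi<\phi(0)$. The segment to this point lies in $\Xi$. On it, $\phi'$ starts positive and is somewhere negative, so it takes the value $c\,\phi'(0)$. Hence a step satisfying (3) exists.

For any step in $\Xi$ satisfying (3), we again have $\alpha_k>0$ and $\phi'\ge0$ on $[0,\alpha_k]$. The segment from $\eta_k$ to $\eta_{k+1}$ therefore lies in $S$, and (8) holds. By induction this applies at every step.

If the search stops, it stops at $\hat\eta$. Otherwise (8) and $\ell\le\ell(\hat\eta)$ give $\nabla\ell(\eta_k)\to0$ as before. Every cluster point of the iterates is then a zero of the gradient, and so equals $\hat\eta$. Since $S$ is compact, $\eta_k\to\hat\eta$. □
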